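# The Price of Frozen Labels: Sequential MCMC with an Ordered Stick-Breaking Prior Learns at Rate 1/log² t

Claude

*Autonomous unpublished manuscript*

## Abstract

SUMO is a sequential sampler built on the ordered stick-breaking process (OSBP). It labels each mini-batch once, keeps sufficient statistics and discards the rest. We ask what this costs in held-out loss. For multinomial atoms and data from a finite mixture, under a mild identifiability condition, the loss after $t$ mini-batches is almost surely of exact order $1/\log^2t$. Exact Bayesian inference with the same prior has average loss $O(t^{-1}\log t)$. For independent binary data cut into mini-batches of size $m$, the loss is asymptotic to $m/(16(m-1)\log^2t)$, a value that involves neither the hyper-parameters nor the data distribution. For the full two-level text model we rule out every rate $(\log t)^{-2-\epsilon}$.

## 1. Introduction

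Das, Bansal & Bhattacharyya (2015) introduced OSBP as a prior that lets mini-batches share atoms. Their algorithm SUMO samples the labels of the current mini-batch and never returns to them, so its memory depends on the number of atoms and not on the amount of data. They argue that SUMO approximates the full posterior after an initial period, and they evaluate it by held-out perplexity.

Labels drawn when little is known stay in the sufficient statistics forever. Their direct share shrinks like $1/t$, but they also bias every later label. This raises a natural question: *how fast does the held-out loss of SUMO decrease?*

**Contributions.** We find the exact order, $1/\log^2t$, with matching almost sure upper and lower bounds (Theorem 1). The result needs no initialization or separation condition, and it also covers one-pass sampling for Dirichlet process mixtures. For binary data we find the limiting constant (Theorem 2). For the two-level text model with its original hyper-parameters we prove a logarithmic lower bound (Theorem 3). Finally, we measure how far the sampled labels are from a posterior draw (Corollary 1).

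**Structure of the paper.** Section 2 describes the process and Section 3 states the rates. Section 4 discusses related work. Longer proofs are in the supplementary material, which follows the references.

**Notation.** Observations take values in $[W]=\{1,\dots,W\}$, where $W\ge2$, and $\mathcal S$ is the simplex of distributions on $[W]$. For $x\in[W]^m$ put $\theta^x=\prod_l\theta_{x_l}$. For a probability measure $M$ on $\mathcal S$, write $M(\varphi)=\int\varphi\,dM$ and $f_M(x)=M(\theta^x)$. We write $|\cdot|$ for the Euclidean norm and $\Delta Y_t=Y_{t+1}-Y_t$. The positive constants $c,C$ are deterministic and may change from line to line. Asymptotic statements hold almost surely, and constants inside $O(\cdot)$ may be random.

## 2. SUMO as a stochastic process

### 2.1. Preliminaries

**OSBP.** Take independent $v_j\sim Beta(a_j,b_j)$, and put $\nu_j=a_j+b_j$ and $\rho_j=v_j\prod_{l<j}(1-v_l)$. Suppose $k=k_t$ atoms have appeared after $t$ mini-batches. The next label $z_{t+1}$ equals $j\le k$ with probability $\rho_j$. Otherwise atom $k+1$ is *born*.

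Let $g_j$ count the mini-batches assigned to atom $j$, with $g_{k+1}=0$, and let $h_j=\sum_{l>j}g_l$. Theorem 3 of Das et al. (2015), rearranged, gives the predictive probabilities

$$\pi_j=\frac{(a_j+g_j-1)\Pi_j}{\nu_1+t-1}\ \ (j\le k),\qquad \pi_{k+1}=\frac{b_k\Pi_k}{\nu_1+t-1},\qquad \Pi_j=\prod_{l<j}\frac{b_l+h_l}{\nu_{l+1}+h_l-1}.\tag{1}$$

**Hyper-parameters.** We consider two settings, each with $\gamma>0$.

- **(G)** $\nu_j=\gamma(1-\mu)^{j-1}$ and $a_j=\mu\nu_j$, with $0<\mu<1$. This is the choice of Das et al.
- **(D)** $a_j=1$ and $b_j=\gamma$. This gives the Dirichlet process.

### 2.2. Two models

**Flat model.** The atoms are independent vectors $\theta_j\sim Dirichlet(\eta)$, that is, Dirichlet processes on $[W]$. Mini-batch $X_t$ consists of $m$ independent draws from $\theta_{z_t}$. Under (D) this is the Dirichlet process mixture for texts, processed one $m$-word document at a time.

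**Nested model.** This is Eq. (9) of Das et al., under (G). Now $[W]$ indexes the possible documents of a fixed length, and $q_\phi\in\mathcal S$ is the law of a document with topic $\phi$. Given $H$, the atoms $Q_j\sim DP(a_j,H)$ are independent. The base measure $H$ is a Dirichlet distribution, or a Dirichlet process centred on one. Put $\theta_j=\int q_\phi\,Q_j(d\phi)$. Again $X_t$ consists of $m$ draws from $\theta_{z_t}$. The labels now include the table and topic assignments inside the atom.

### 2.3. One step of SUMO

The actual mini-batches are i.i.d. from a strictly positive law $f^*$ on $[W]^m$. Let $\mathcal F_t$ contain the first $t$ mini-batches and their labels. SUMO draws the labels of $X_{t+1}$ from their conditional law under the model, given $X_{t+1}$ and $\mathcal F_t$, and then freezes them. In the nested model this means that we take the inner Gibbs loop to have reached equilibrium.

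Write $\langle\cdot\rangle_t$ and $\mathrm{Cov}_t$ for the mean and covariance under the *model* given $\mathcal F_t$. Write $\mathbb E_t,\mathbb P_t$ for conditioning in the *actual* process. Define

$$f_t(x)=\sum_{j\le k+1}\pi_j\langle\theta_j^x\rangle_t,\qquad L_t=\mathrm{KL}(f^*\|f_t),\qquad r_t=\frac{f^*}{f_t},\qquad D_t(\theta)=\sum_xr_t(x)\theta^x .$$

Thus $L_t/m$ is the excess log-perplexity per observation on a held-out mini-batch.

**Lemma 1.** *In both models:*

*(a) $|t\pi_j-g_j|\le Cj$ for $j\le k+1$.*

*(b) $k_t\to\infty$, and $g_j\to\infty$ for every $j$.*

*(c) On the event $\sup_t|r_t|<\infty$, we have $k_t=O(\log t)$ under (D) and $k_t=O(\log\log t)$ under (G). In both cases $\max_{j\le k}\pi_j/g_j=O(t^{-1}\log\log t)$.*

*(d) In the flat model, $\liminf_t\min_xf_t(x)\ge c$.*

*Proof.* See §S.1. □

**Lemma 2.** *We have $\mathbb P_t(z_{t+1}=j)=\pi_j\langle D_t(\theta_j)\rangle_t$. If $\xi$ is an integrable parameter whose posterior changes only when $z_{t+1}=j$, then*

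$$\mathbb E_t\,\Delta\langle\xi\rangle_t=\pi_j\,\mathrm{Cov}_t\big(\xi,D_t(\theta_j)\big).\tag{2}$$

*Proof.* The actual law of one step is the model's law multiplied by $r_t(X_{t+1})$. Under the model, $z_{t+1}$ is independent of the atoms given $\mathcal F_t$. This gives the first claim. By the tower property, the left side of (2) equals $\langle 1\{z_{t+1}=j\}\,r_t(X_{t+1})(\xi-\langle\xi\rangle_t)\rangle_t$, which is the right side. □

## 3. The rate of SUMO

### 3.1. Exact order

**Assumption A.** We have $f^*=f_{M^*}$ with $M^*=\sum_{i=1}^Kw_i\delta_{p_i}$, where $w_i>0$ and the $p_i$ are distinct interior points of $\mathcal S$. Either $m\ge2K$, or $m\ge4$ and the $p_i$ are linearly independent.

**Theorem 1.** *Consider the flat model under (G) or (D), and let Assumption A hold. Almost surely, for all large $t$,*

$$\frac{c}{\log^2t}\le L_t\le\frac{C}{\log^2t}.$$

*Proof.* See §S.2–S.4. □

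The state moves by steps of size $1/t$, so its natural clock is $\log t$. The lower bound must exclude runs in which the redundant atoms merge or die out quickly. If the error decayed quickly, every atom would keep a positive share of the data and would therefore have to approach the true support. But by (2), an atom born late would then feel almost no force, and it would stay where the prior put it.

### 3.2. The constant for a homogeneous corpus

Suppose the mini-batches are slices of one i.i.d. sequence with law $p$, so that $K=1$. Let $\hat\theta_j$ be the empirical distribution of the observations in atom $j$. Put

$$M_t=\sum_{j\le k}\frac{g_j}t\,\delta_{\hat\theta_j},\qquad u(\theta)=\Big(\frac{\theta_w-p_w}{\sqrt{p_w}}\Big)_{w},\qquad\Sigma_t=M_t(uu^\top).$$

We regard $\Sigma_t$ as an operator on the $(W-1)$-dimensional space orthogonal to $\sqrt p$.

**Theorem 2.** *In Theorem 1, let $K=1$. If $W=2$, then almost surely*

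$$\lim_{t\to\infty}L_t\log^2t=\frac{m}{16(m-1)}.$$

*For any $W$, the limit is $\frac{m(W-1)}{16(m-1)}$ almost surely on the event $\mathcal R=\{\liminf_t\lambda_{\min}(\Sigma_t)\log t>0\}$.*

*Proof.* See §S.5. □

In the binary case, therefore, no tuning of $\mu$, $\gamma$ or $\eta$ changes the leading term. Halving the loss asymptotically requires replacing $t$ by $t^{\sqrt2}$.

### 3.3. The two-level text model

**Theorem 3.** *Consider the nested model with $m\ge2$. Let the documents be i.i.d. from a strictly positive law $p$ that is not of the form $q_\phi$. Then for every $\epsilon>0$, almost surely,*

$$\limsup_{t\to\infty}L_t(\log t)^{2+\epsilon}=\infty .$$

*Proof.* See §S.2. □

This covers every positive document law other than a single topic, including laws that the model represents exactly.

### 3.4. Comparison with the exact posterior

Let $P_{\rm mod}$ denote probability under the model. Let $f_t^{\rm B}=P_{\rm mod}(X_{t+1}=\cdot\mid X_{1:t})$ be the exact predictive law, and let $P_{\rm S}(z_{1:t}\mid X_{1:t})$ be the law of the labels produced by SUMO.

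**Corollary 1.** *In the setting of Theorem 1, $\sum_{s<t}\mathbb E\,\mathrm{KL}(f^*\|f_s^{\rm B})\le C\log t$ for $t\ge2$. For the sampled labels, almost surely for all large $t$,*

$$\frac{ct}{\log^2t}\le\log\frac{P_{\rm S}(z_{1:t}\mid X_{1:t})}{P_{\rm mod}(z_{1:t}\mid X_{1:t})}\le\frac{Ct}{\log^2t}.$$

*Proof.* See §S.6. □

The prior thus permits fast learning, and the loss comes from freezing. The discrepancy keeps growing almost linearly, so it is not confined to an initial period.

## 4. Related work

**Sequential samplers.** The labels of OSBP form a partially exchangeable partition (Pitman, 1995). Under (D), flat SUMO is one unweighted run of sequential imputation (Kong et al., 1994; MacEachern et al., 1999). Wang & Dunson (2011) and Lin (2013) give greedy and variational relatives. Tsiligkaridis & Forsythe (2015) bound the number of clusters for a similar sampler, assuming a bound on the predictive divergence. For recursive estimation in regular parametric models, Titterington (1984) showed that missing information can destroy the usual rate. We know of no published two-sided rate for the nonparametric samplers.

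**Over-parameterized EM.** The closest rates concern Gaussian mixtures with a fixed number of fitted components. Dwivedi et al. (2020) identified the slow motion of redundant components, and Xu et al. (2024) treated many components fitted to one Gaussian. Zhou et al. (2025) proved an $O(T^{-2})$ bound after $T$ iterations of population gradient EM with near-optimal reweighting, under a separation condition that grows with the number of fitted components.

Our exponent 2 has the same origin, with $T=\log t$, and like Zhou et al. we use test functions. Our gradient inequality is uniform in the number of atoms, which here tends to infinity. We also prove a matching almost sure lower bound and identify a constant. The thresholds in Assumption A are those of Vandermeulen & Scott (2019).

**Particle flows.** The mean drift of SUMO is a flow of Wasserstein–Fisher–Rao type. Chizat & Bach (2018) and Yan et al. (2023) show that related flows can only converge to optima, because mass would otherwise grow without bound. Wang et al. (2026) obtain convergence for Gaussian mixtures from a uniform Łojasiewicz inequality, and De Castro et al. (2026) use births and deaths. Tadić (2015) applies Łojasiewicz inequalities to stochastic approximation. Our convergence step (§S.3) is in the same spirit and serves only as a tool for the rates.

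## 5. Conclusion

In the flat model, freezing labels turns a nearly parametric rate into $1/\log^2t$. Two questions remain open. We expect $\mathbb P(\mathcal R)=1$ for all $W$, but have proved it only for $W=2$. For the nested model we have only the lower bound. All results are asymptotic with a fixed mini-batch size, so they do not contradict the empirical comparisons of Das et al.

# Supplementary material

We use two standard facts.

- **Lévy's lemma.** A sum of bounded nonnegative adapted variables diverges exactly when the sum of their conditional means does. In that case the ratio of the partial sums tends to one.
- **Martingale convergence.** A Hilbert-space-valued martingale converges on the event that its conditional variances are summable.

Note also that $r_t\ge\min f^*>0$ always.

## S.1. Proof of Lemma 1

**(a)** Under (D), $\Pi_j=1$ and the claim is immediate. Under (G), $b_l=\nu_{l+1}$, so $\Pi_j\ge1$. The $h_l$ are strictly decreasing integers. If $h=h_{j-1}\ge2$, then

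$$\Pi_j\le\prod_{i=0}^{j-2}\frac{h+i}{h+i-1}=1+\frac{j-1}{h-1}\le1+\frac{2j}{g_j}.$$

The only remaining case with $j>1$ is $j=k$ and $g_k=1$. There $\nu_k\Pi_k=(b_{k-1}+1)\Pi_{k-1}\le Ck$, so $\pi_k+\pi_{k+1}\le Ck/t$. Substituting in (1) gives (a).

**(b)** For $j\le k+1$, Eq. (1) gives $\mathbb P_t(z_{t+1}=j)\ge c_j/t$ with $c_j>0$. Apply Lévy's lemma.

**A birth estimate under (G).** Fix $R$ and a deterministic sequence $\lambda_t$, and put $\Lambda_t=2+\sum_{s\le t}\lambda_s$. Call time $t$ *good* if:

- when $g_k=1$, the conditional odds of a birth against $z_{t+1}=k$ are at most $R$;
- when $g_k\ge2$, the conditional probability of a birth is at most $kb_k\lambda_t$.

We claim that $k_t=O(\log\Lambda_t)$ on the event that all large times are good.

Call the birth of atom $k+1$ *immediate* if $g_k=1$ when it occurs. The probability that atoms $n+1,\dots,2n$ all have immediate births at good times is at most $(R/(1+R))^n$. The probability that atom $k+1$ has a non-immediate birth at a good time with $\Lambda_t\le b_k^{-1/2}$ is at most $kb_k^{1/2}$. Both bounds are summable. Hence for large $n$, $k_t\ge2n$ forces $\Lambda_t>b_n^{-1/2}$. This proves the claim.

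**(c)** Work on $\{\sup_t|r_t|\le N\}$ for a fixed $N$. Under (D) the birth probability is $O(1/t)$, and $\pi_j/g_j\le1/t$. Under (G), Eq. (1) and the bound on $\Pi_k$ make all times good with $\lambda_t=C_N/t$ and a suitable $R$. The bound on $\pi_j/g_j$ then follows from (a).

**(d)** In the flat model $\langle\theta_k^x\rangle_t\ge cg_k^{-m}$. So, given $X_{t+1}$, the odds of a birth against $z_{t+1}=k$ are at most $Cb_kg_k^m/(a_k+g_k-1)$. Under (G) all times are therefore good with $\lambda_t=Ct^m$, and $k_t=O(\log t)$.

Fix $x$, and let $N_j$ count the mini-batches equal to $x$ in atom $j$. Then $\langle\theta_j^x\rangle_t\ge c(N_j/g_j)^m$. Also $\pi_j\ge cg_j/t$, except for the $O(\log t)$ atoms with $g_j=1$ under (G). Omitting these atoms, Jensen's inequality gives

$$f_t(x)\ge c\Big(\sum_jN_j/t\Big)^m\longrightarrow cf^*(x)^m.\qquad\square$$

## S.2. Late atoms prevent fast convergence

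**Lemma 3.** *Let $T_i\ge i$ be finite stopping times, and let $(Y_{i,t})_{t\ge T_i}$ be adapted processes with values in $[0,C]$. Let $y'<y$. Suppose that on an event $A$,*

$$\liminf_iY_{i,T_i}\ge y,\qquad\sum_{t\ge T_i}(\mathbb E_t\Delta Y_{i,t})^-\xrightarrow[i\to\infty]{}0,\qquad\limsup_tY_{i,t}\le y'\ \text{ for all }i.$$

*Then $\mathbb P(A)=0$.*

*Proof.* Put $\epsilon=(y-y')/4$. Add to $Y_{i,t}$ the accumulated negative parts of its drift, and stop just before their sum would exceed $\epsilon$. This gives a bounded submartingale with limit $Z_i$. The event $B_i=\{Y_{i,T_i}\ge y-\epsilon,\ Z_i\le y'+\epsilon\}$ therefore satisfies $\mathbb P(B_i\mid\mathcal F_{T_i})\le1-c$. But $\mathbb P(A\setminus B_i)\to0$, and $\mathbb P(A\mid\mathcal F_{T_i})\to1_A$. Hence $1_A\le1-c$ almost surely. □

**Lemma 4.** *Let Assumption A hold. Put $d(\theta)=\min_i|\theta-p_i|$ and $\delta=|f_M-f^*|$.*

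*(a) There is a polynomial $\psi\ge cd^2$ of degree at most $m$ that vanishes at every $p_i$. Moreover $M(d^2)\le C\delta$.*

*(b) If $\varphi$ is bounded and agrees with a polynomial near each $p_i$, then $|M(\varphi)-M^*(\varphi)|\le C_\varphi\delta$.*

*Proof.* On $\mathcal S$, every polynomial of degree at most $m$ is a linear combination of the $\theta^x$. So (b) holds for such polynomials.

If $m\ge2K$, put $q_i=\prod_{l\ne i}|\theta-p_l|^2$. Otherwise choose affine functions $\lambda_i$ with $\lambda_i(p_l)=1\{i=l\}$ and $\sum_i\lambda_i=1$, and put $q_i=\lambda_i^2$. In either case the $q_i$ are nonnegative, have degree at most $m-2$ and have no common zero. Also $q_i(p_i)>0$, while $q_i$ and its gradient vanish at every other $p_l$. Then $\psi=\sum_iq_i|\theta-p_i|^2$ proves (a).

For (b), choose affine $l_i$ so that $\sum_iq_il_i$ matches $\varphi$ to first order at each $p_i$. The difference is at most $C_\varphi d^2$ in absolute value, and (a) applies. □

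**Proposition 1.** *In the settings of Theorems 1 and 3, for each $\epsilon>0$ the event $A=\{|f_t-f^*|=O((\log t)^{-1-\epsilon})\}$ has probability zero.*

Theorem 3 follows from this and Pinsker's inequality.

*Proof.* **Every atom keeps a positive weight on $A$.** By Lemmas 1(a) and 2,

$$\mathbb E_t\,\Delta\log g_j=t^{-1}\langle D_t(\theta_j)\rangle_t\,\big(1+O(j/g_j)\big).\tag{3}$$

On $A$ we have $r_t\to1$, so Lévy's lemma gives $\log g_j\sim\log t$. Consequently (3) differs from $1/t$ by a summable amount. The conditional variances are $O(j/(tg_j))$, which is also summable. Hence $g_j/t$, and with it $\pi_j$, has a positive limit.

**Every atom approaches the truth on $A$.** In the flat model take $\psi$ from Lemma 4. In the nested model take $\psi=|\theta-p|^2$. Write $\psi=\sum_x\psi_x\theta^x$. Then

$$0\le\pi_j\langle\psi(\theta_j)\rangle_t\le\sum_x\psi_xf_t(x)\longrightarrow\sum_x\psi_xf^*(x)=0 .$$

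So $\langle\psi(\theta_j)\rangle_t\to0$ for every $j$. Lemma 1(c) also gives, on $A$,

$$\sum_t|r_t-1|\max_{j\le k}\pi_j/g_j<\infty .\tag{4}$$

Let $T_j$ be the birth time of atom $j$.

**Flat model.** Put $Y_{j,t}=\langle\psi(\theta_j)\rangle_t$. At birth this takes one of finitely many positive values. The coordinates of $\theta_j$ have posterior variance at most $1/g_j$, and $D_t$ is $C|r_t-1|$-Lipschitz on $\mathcal S$. So (2) gives

$$|\mathbb E_t\Delta Y_{j,t}|\le C|r_t-1|\pi_j/g_j.\tag{5}$$

By (4), Lemma 3 applies with $y'=0$.

**Nested model.** Let $\omega_j$ be the weight of the first table of $Q_j$, and put $Y_{j,t}=\langle\omega_j\rangle_t$. Given $\mathcal F_t$, the weights of the occupied tables and the remaining mass form a Dirichlet vector of total parameter $mg_j+a_j$. This vector is independent of the topics, of $H$, of the normalized remainder of $Q_j$ and of the other atoms. Its law changes only when $z_{t+1}=j$. Given those other variables, $\theta_j$ is a convex combination with these weights. Conditioning on them in (2) gives (5) again.

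At a step where $r_t\le2$, a newborn atom $j$ seats its first mini-batch at more than one table with conditional probability at most $Ca_j$. Since $\sum_ja_j<\infty$, on $A$ we have $Y_{j,T_j}=m/(m+a_j)$ for all large $j$. This tends to one.

By compactness, $d_0=\inf_\phi|q_\phi-p|>0$. Comparing $\theta_j$ with the topic of its first table gives $d_0\le|\theta_j-p|+2(1-\omega_j)$. Hence $\limsup_tY_{j,t}\le1-d_0/2$ on $A$, and Lemma 3 applies with $y=1$. □

## S.3. Mean drift and convergence

From now on we work in the setting of Theorem 1. For smooth $\varphi,\chi$ define

$$[\varphi,\chi](\theta)=\frac1m\,\mathrm{Cov}_{w\sim\theta}\big(\partial_w\varphi(\theta),\partial_w\chi(\theta)\big).$$

This depends only on the restrictions of $\varphi$ and $\chi$ to $\mathcal S$. Put $F(f)=\sum_xf^*(x)\log(f^*(x)/f(x))$. For $M$ with $f_M>0$, put $r=f^*/f_M$ and $D=\sum_xr(x)\theta^x$, and define

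$$A_M(x,x')=M\big(\theta^x\theta^{x'}+[\theta^x,\theta^{x'}]\big),$$

$$\mathcal E(M)=(r-1)^\top A_M(r-1)=M\big((D-1)^2+[D,D]\big).$$

The matrices $A_M$ are positive semidefinite and uniformly bounded, and $M(D-1)=0$. So the vector $v=A_M(r-1)$ satisfies

$$|v|\le C\sqrt{\mathcal E(M)},\qquad\nabla F(f_M)\cdot v=-\mathcal E(M).\tag{6}$$

For $M=M_t$, denote $f_M,r,D,v,\mathcal E$ by $\hat f_t,\hat r_t,\hat D_t,v_t,\mathcal E_t$. Since $|\langle\theta_j^x\rangle_t-\hat\theta_j^x|\le C/g_j$, Lemma 1 gives, for large $t$,

$$|f_t-\hat f_t|+|r_t-\hat r_t|+\sum_{j,x}\Big|\mathbb P_t(z_{t+1}=j,X_{t+1}=x)-\frac{g_j}t\hat\theta_j^x\hat r_t(x)\Big|\le\frac{Ck^2}t.\tag{7}$$

By Lemma 1(d), we may modify $1/f$ and $\log f$ near zero so that they are smooth and bounded. This affects only finitely many $t$.

**Lemma 5.** *For smooth $\Phi$ we have $\Delta\Phi(\hat f_t)=t^{-1}\nabla\Phi(\hat f_t)\cdot v_t+e_t$, where $\mathbb E_te_t=O(t^{-2}\log^2t)$ and $\sum_{s\ge t}e_s=o(t^{-1/3})$.*

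*Proof.* Let $\varphi$ be a polynomial and let $\bar x$ be the empirical distribution of $x$. Adding $x$ to atom $j$ changes $tM_t(\varphi)$ by

$$\varphi(\hat\theta_j)+\nabla\varphi(\hat\theta_j)\cdot(\bar x-\hat\theta_j)+O(1/g_j).$$

A birth changes it by $O(1)$. We have $\sum_xr(x)\theta^x\bar x_w=\theta_w\partial_wD/m$ and $\sum_w\theta_w\partial_wD=mD$. So (7) yields

$$\mathbb E_t\,\Delta M_t(\varphi)=t^{-1}M_t\big(\varphi(\hat D_t-1)+[\varphi,\hat D_t]\big)+O(k^2/t^2).\tag{8}$$

Also $|\Delta M_t(\varphi)|\le C/t$. Taking $\varphi=\theta^x$ and expanding $\Phi$ bounds $\mathbb E_te_t$. The martingale $\sum_tt^{1/3}(e_t-\mathbb E_te_t)$ converges, and summation by parts gives the tail bound. □

**Lemma 6.** *Given $\ell\in\mathbb R$ and $c_0>0$, there are $\beta\in(1,2)$ and $C,\epsilon>0$ such that $|F(f_M)-\ell|^\beta\le C\mathcal E(M)$ whenever $f_M\ge c_0$ and $|F(f_M)-\ell|<\epsilon$.*

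*Proof.* Both sides depend only on $(f_M,A_M)$. By Carathéodory's theorem we may assume that $M$ has at most $N$ atoms, where $N$ depends only on $m$ and $W$. Write $M=\sum_{i\le N}|y_i|^2\delta_{\theta(y_i)}$, where $y_i\in\mathbb R^W$ and $\theta(y)_w=y_w^2/|y|^2$.

The function $|y|^2\theta(y)^x$, extended by zero at the origin, is $C^1$ and semialgebraic. So $J=F(f_M)+\sum_i|y_i|^2-1$ is $C^1$ and subanalytic where $f_M>0$. On the sphere $\sum_i|y_i|^2=1$, separating radial and tangential derivatives gives

$$|\nabla J|^2=4M\big((D-1)^2+m[D,D]\big)\le4m\,\mathcal E(M).$$

Near any point $a$, a $C^1$ subanalytic function satisfies $|J-J(a)|^\alpha\le C|\nabla J|$ for some $\alpha<1$ (Bolte et al., 2007, Theorem 3.1). Cover the compact set $\{\sum_i|y_i|^2=1,\ f_M\ge c_0,\ J=\ell\}$ by finitely many such neighbourhoods. For small $\epsilon$ they contain all the points in question. □

**Proposition 2.** *Almost surely $\hat f_t\to f^*$.*

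*Proof.* **The limit exists.** The sequence $F(\hat f_t)$ is bounded. By (6) and Lemma 5 it converges to some $\ell$, and

$$F(\hat f_t)-\ell=\sum_{s\ge t}\mathcal E_s/s+o(t^{-1/3}).\tag{9}$$

Put $\varepsilon_t=\mathcal E_t+t^{-1/3}$ and $U_t=\sum_{s\ge t}\varepsilon_s/s$. Lemma 6, applied along the path, gives $U_t^\beta=O(\varepsilon_t)$. Therefore

$$\sum_t\frac{\sqrt{\varepsilon_t}}t=\sum_t\frac{U_t-U_{t+1}}{\sqrt{\varepsilon_t}}=O\Big(\int_0^{U_1}U^{-\beta/2}dU\Big)<\infty.\tag{10}$$

By (6) and Lemma 5, $\hat f_t\to f_\infty>0$, and so $\hat D_t\to D_\infty$.

**We have $D_\infty\le1$.** For an atom $j$, put $Y_t=\langle\hat D_t(\theta_j)\rangle_t$. By (2),

$$\mathbb E_t\Delta Y_t=\pi_j\mathrm{Cov}_t\big(\hat D_t(\theta_j),D_t(\theta_j)\big)+\sum_x\langle\theta_j^x\rangle_t\,\mathbb E_t\Delta\hat r_t(x)+O\Big(\frac{\pi_j}{tg_j}\Big).$$

The first term is a nonnegative variance term plus $O(|r_t-\hat r_t|\pi_j/g_j)$. So the negative part of the drift is $O(\sqrt{\mathcal E_t}/t+t^{-3/2})$, uniformly in $j$. This is summable by (10), so $Y_t$ converges. By (3) and Lévy's lemma, its limit is $\lim\log g_j/\log t$, which is at most 1.

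Suppose $\max D_\infty>1$ with positive probability. Dirichlet posteriors can concentrate near any point of $\mathcal S$. So there are a fixed list $x_1,\dots,x_n$, a number $y>1$ and an event $A$ of positive probability with this property: on $A$, the mean of $D_\infty$ under the posterior given that list exceeds $y$.

Infinitely many atoms receive this list as their first $n$ mini-batches. To see this, run successive trials, each following the next newborn atom until it has $n$ mini-batches. Each trial has conditional probability at least $c$ of succeeding or of meeting a time with $|r_t|>C$. By Lemma 1(d), the latter happens only finitely often.

Apply Lemma 3 to the successful atoms at the ends of their trials, with $y'=1$. It gives $\mathbb P(A)=0$, a contradiction.

Finally, $\sum_x(f^*-f_\infty)^2/f_\infty=M^*(D_\infty)-1\le0$. □

## S.4. Proof of Theorem 1

**Lemma 7.** *If $\delta=|f_M-f^*|$ is small enough, then $\mathcal E(M)\ge c\delta^3$.*

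*Proof.* Put $G=D-1$, a polynomial with coefficients $O(\delta)$. We have $M(G)=0$ and $M^*(G)=\sum_x(f^*-f_M)^2/f_M\ge\delta^2$. Gradients below are taken along $\mathcal S$.

Let $B_i$ be the ball of small radius $\epsilon$ about $p_i$. On these balls $[G,G]\ge c|\nabla G|^2$. By Lemma 4(b), $M(B_i)\ge w_i/2$ once $\delta$ is small in terms of $\epsilon$. For $\theta\in B_i$,

$$|G(p_i)|+|\nabla G(p_i)|\le|G(\theta)|+|\nabla G(\theta)|+C\delta\,d(\theta).$$

Averaging over $B_i$ and using $M(d^2)\le C\delta$ gives

$$\zeta:=\max_i\big(|G(p_i)|+|\nabla G(p_i)|\big)\le C(\sqrt{\mathcal E}+\delta^{3/2}).$$

On $B_i$, the trapezoid rule gives

$$G(\theta)=G(p_i)+\tfrac12(\theta-p_i)\cdot\nabla G(p_i)+\tfrac12(\theta-p_i)\cdot\nabla G(\theta)+O(\delta\,d(\theta)^3).$$

Integrate this against $M^*-M$.

- The first two terms contribute at most $C_\epsilon\zeta\delta$, by Lemma 4(b).
- The third contributes at most $C\sqrt{\delta\mathcal E}$, by Cauchy–Schwarz.
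- The remainder contributes at most $C\epsilon\delta^2$, with $C$ independent of $\epsilon$.

The complement of the balls has mass at most $C_\epsilon\delta$, so it contributes at most $C_\epsilon\sqrt{\delta\mathcal E}$. Altogether,

$$\delta^2\le C_\epsilon\sqrt{\delta\mathcal E}+C_\epsilon\delta^{5/2}+C\epsilon\delta^2 .$$

Choose $\epsilon$ small, and then $\delta$ small. □

**Upper bound.** By Proposition 2, $\ell=0$ in (9). So $F(\hat f_t)\le U_t\le F(\hat f_t)+4t^{-1/3}$ for large $t$. Near $f^*$, $F$ is comparable to $\delta^2$. Lemma 7 then gives $U_t^{3/2}\le C\varepsilon_t$, and hence

$$U_{t+1}^{-1/2}-U_t^{-1/2}\ge\tfrac12U_t^{-3/2}\varepsilon_t/t\ge c/t .$$

Thus $U_t\le C/\log^2t$ eventually. By (7), the same bound holds for $L_t$.

**Lower bound.** Lemma 4(b) gives $|A_M-A_{M^*}|\le C\delta$. Define the positive semidefinite matrix $B(x,x')=A_{M^*}(x,x')/\sqrt{f^*(x)f^*(x')}$. Apply Lemma 5 to the coordinates of $(\hat f_t-f^*)/\sqrt{f^*}$, and let $y_t$ be this vector plus the tail $\sum_{s\ge t}e_s$. For large $t$,

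$$\Delta y_t=t^{-1}(-By_t+R_t),\qquad|R_t|\le C(|y_t|^2+t^{-1/3}).$$

Split $y_t=y_t^0+y_t^1$ along the kernel and the range of $B$. By the upper bound,

$$|y^1_{t+1}|\le(1-c/t)|y_t^1|+C/(t\log^2t).$$

So $|y_t^1|\le C/\log^2t$ eventually. The norm $n_t=|y_t^0|$ therefore satisfies

$$|\Delta n_t|\le C_1t^{-1}\big(n_t^2+(\log t)^{-4}\big)$$

for large $t$, with $C_1$ deterministic.

By Proposition 1 with $\epsilon=1/2$, there are arbitrarily large $s$ with $n_s>(\log s)^{-3/2}$. Fix such an $s$, large enough. Whenever $t\ge s$ and $n_t\ge(\log t)^{-2}$, the last display gives $1/n_{t+1}\le1/n_t+4C_1/t$. By induction, for all $t\ge s$,

$$1/n_t\le(\log s)^{3/2}+4C_1\log t<\log^2t .$$

Hence $\liminf_tn_t\log t\ge1/(4C_1)$. Eq. (7) and Pinsker's inequality finish the proof. □

## S.5. Proof of Theorem 2

Write $\tau=\log t$ and $\kappa(s)=(1+s)^m-1-ms$. For $\theta,\theta'\in\mathcal S$ we have $\sum_w\theta_w\theta'_w/p_w=1+u\cdot u'\ge0$. Therefore

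$$\sum_x\frac{(\hat f_t-f^*)^2}{f^*}=\sum_{i=1}^m\binom mi\big|M_t(u^{\otimes i})\big|^2 .\tag{11}$$

The mean of $M_t$ is the empirical distribution of all the observations, so $M_t(u)=O(t^{-1/3})$. The higher moments are at most $C\operatorname{tr}\Sigma_t$. Theorem 1 thus gives $c/\tau\le\operatorname{tr}\Sigma_t\le C/\tau$ eventually. In particular $\mathbb P(\mathcal R)=1$ when $W=2$. From now on we work on $\mathcal R$.

Since $\hat r_t-1=1-\hat f_t/f^*+O(\tau^{-2})$,

$$\hat D_t(u)-1=-\int\kappa(u\cdot u')\,M_t(du')+O(\tau^{-2}),\tag{12}$$

where the error is a polynomial with coefficients $O(\tau^{-2})$. For $s\ge-1$ we have $\kappa(s)\ge0$ and $s\kappa'(s)=ms^2\sum_{i=0}^{m-2}(1+s)^i\ge ms^2$. Hence, everywhere on $\mathcal S$,

$$\hat D_t-1\le O(\tau^{-2}),\qquad\tfrac1m(\theta-p)\cdot\nabla_\theta\hat D_t\le-u^\top\Sigma_tu+O(\tau^{-2}).\tag{13}$$

**Step 1: atoms stay away from the boundary.** Let $a=\min_w\eta_w/2$ and $Y_{j,t}=\langle\theta_{jw}^{-a}\rangle_t$, which is at most $C$ at birth. Tilting the posterior by $\theta_{jw}^{-a}$ lowers one Dirichlet parameter by $a$. This changes each $\langle\theta_j^x\rangle_t$ by at most $C/g_j$. So (2) gives

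$$\mathbb E_t\Delta Y_{j,t}\le CY_{j,t}|r_t-1|\pi_j/g_j.$$

Thus $Y_{j,t}\exp(-C\sum_{T_j\le s<t}|r_s-1|\pi_j/g_j)$ is a nonnegative supermartingale. Its supremum is finite, and it is at most $j^2$ for all large $j$, by the maximal inequality and Borel–Cantelli.

By Theorem 1 and Lemma 1(c), the sum in the exponent is $O((\log\log t)^2)$. Also $j\le k_t=O(\log t)$. Jensen's inequality now gives

$$\max_{j\le k_t,\ w}\ \log\big(1/\langle\theta_{jw}\rangle_t\big)=O\big((\log\log t)^2\big).\tag{14}$$

**Step 2: two almost monotone quantities.** Let $c_{jw}=mg_j\hat\theta_{jw}$ be the counts in atom $j$. Call $j$ *large* at time $t$ if $g_j\ge t^{0.9}$ and every $c_{jw}\ge t^{0.8}$. By (14), the first condition implies the second for large $t$. For large atoms, (7) gives

$$\mathbb E_t\Delta\log g_j=\frac{\hat D_t(\hat\theta_j)}t+O(t^{-1.7}),\qquad\mathbb E_t\Delta\log c_{jw}=\frac{\partial_w\hat D_t(\hat\theta_j)}{mt}+O(t^{-1.7}).$$

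Only one atom changes at each step. So these increments, restricted to large atoms, form an $\ell^2$-valued vector of norm $O(t^{-0.8})$. The associated martingale converges in $\ell^2$, and hence uniformly in $j$.

Put $\ell_j=\mathrm{KL}(p\|\hat\theta_j)=\text{const}+\log g_j-\sum_wp_w\log c_{jw}$ and $u_j=u(\hat\theta_j)$. If $j$ is large throughout $[t_1,t_2)$, then (13) gives

$$\log\frac{g_j(t_2)}{t_2}\le\log\frac{g_j(t_1)}{t_1}+o(1),\qquad\ell_j(t_2)\le\ell_j(t_1)-\sum_{s=t_1}^{t_2-1}\frac{u_j(s)^\top\Sigma_su_j(s)}s+o(1).\tag{15}$$

The errors tend to zero as $t_1\to\infty$, uniformly in $j$ and $t_2$.

**Step 3: $M_t(|u|^3)=o(1/\tau)$.** Atoms with $g_j/t<\tau^{-3}$ have total weight $O(\tau^{-2})$. Consider any other atom, and let $t_1=\lceil\tau^{40}\rceil$. We claim that $g_j(s)\ge s\tau^{-3}/2$ for all $s\in[t_1,t]$. Indeed, if this holds after time $s$, then $g_j(s)\ge s\tau^{-3}/2-1\ge s^{0.9}$. So the first inequality in (15) applies on $[s,t]$, and backward induction proves the claim.

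Suppose $|u_j(t)|>\epsilon$. By (15), $\ell_j$ is bounded below on $[t_1,t]$ by a positive constant depending on $\epsilon$, and hence so is $|u_j|$. On $\mathcal R$, the sum in (15) over $[t_1,t)$ is then at least a positive multiple of

$$\sum_{s=t_1}^{t-1}\frac1{s\log s}\sim\log\tau .$$

But (14) gives $\ell_j(t_1)=O((\log\log\tau)^2)$. For large $t$ this contradicts $\ell_j(t)\ge0$. So $M_t(|u|^3)\le\epsilon\operatorname{tr}\Sigma_t+O(\tau^{-2})$ for every $\epsilon>0$.

**Step 4: a Riccati equation.** In the coordinates $u$ we have $[\varphi,\chi]=m^{-1}\nabla\varphi^\top(I+O(|u|))\nabla\chi$. By (12),

$$\hat D_t-1=O(\tau^{-1}|u|^2+\tau^{-2}),\qquad\nabla_u\hat D_t=-m(m-1)\Sigma_tu+O(\tau^{-1}|u|^2+\tau^{-2}).$$

The matrix $\Sigma_t$ is a linear function of $\hat f_t$. So (8), Lemma 5 and Step 3 give

$$\Delta\Sigma_t=-t^{-1}\big(2(m-1)\Sigma_t^2+o(\tau^{-2})\big)+e_t .$$

Put $\tilde\Sigma_t=\Sigma_t+\sum_{s\ge t}e_s$. On $\mathcal R$ we have $\tilde\Sigma_t^{-1}=O(\tau)$, so $\Delta(\tilde\Sigma_t^{-1})=t^{-1}(2(m-1)I+o(1))$. Hence $\tau\Sigma_t\to I/(2(m-1))$. By (7), (11) and Step 3,

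$$L_t\sim\frac12\binom m2|\Sigma_t|^2\sim\frac{m(W-1)}{16(m-1)\tau^2}.\qquad\square$$

## S.6. Proof of Corollary 1

Put $Z_t=P_{\rm mod}(X_{1:t})/\prod_{s\le t}f^*(X_s)$. This is a nonnegative martingale, so $\sup_tZ_t<\infty$.

The usual prior-mass argument bounds $Z_t$ from below. Expand $\prod_sf^*(X_s)$ as a sum over component sequences $i_{1:t}\in[K]^t$. Relabel each sequence in order of appearance, so that $i_s=\sigma(z_s)$ for a permutation $\sigma$ of $[K]$. At most $K!$ sequences give the same $z_{1:t}$.

With prior probability at least $ct^{-C}$, we have $\rho_j\ge(1-1/t)w_{\sigma(j)}$ and $\theta_j\ge(1-1/t)p_{\sigma(j)}$ coordinatewise, for all $j\le K$. Given the sticks, atom $j$ is born with probability $1-\sum_{l<j}\rho_l\ge\rho_j$. Hence for $t\ge2$,

$$P_{\rm mod}(z_{1:t},X_{1:t})\ge ct^{-C}(1-1/t)^{(m+1)t}\prod_sw_{i_s}p_{i_s}^{X_s}.$$

Summing gives $Z_t\ge ct^{-C}$. By the chain rule, the cumulative Bayesian loss equals $-\mathbb E\log Z_t$, which proves the first claim.

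By construction, $P_{\rm S}(z_{1:t}\mid X_{1:t})=P_{\rm mod}(z_{1:t},X_{1:t})/\prod_{s\le t}f_{s-1}(X_s)$, where $f_0$ is the prior predictive law. So the logarithm in the corollary equals

$$\log Z_t+\sum_{s\le t}\log\frac{f^*(X_s)}{f_{s-1}(X_s)}=\sum_{s<t}L_s+o(t^{2/3}).$$

The last step is the martingale strong law, since the summands are eventually bounded by Lemma 1(d). Theorem 1 completes the proof. □
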